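# A Metastable State of the $q$-State Potts–Hopfield Model Anticorrelated with All Patterns

Claude

*Autonomous unpublished manuscript*

We ask what becomes of the disordered state of the Potts–Hopfield model with $q\ge3$ colors once it has lost its local stability. Let the number $p$ of patterns tend to infinity with $p=o(\sqrt N)$, and consider the local minima of the free energy functional at which all overlaps are small. We prove that there is a sharp threshold at $p=\kappa\sqrt{N/\ln N}$, with $\kappa$ explicit. Below it there is exactly one such minimum, and it has negative overlap with every stored pattern. Above it there is none. We compute the depth of this minimum and obtain the corresponding lower bound on its lifetime under single-spin dynamics.

**KEY WORDS:** Neural networks; Potts models; spurious states; metastability; cavity method.

## 1. INTRODUCTION

Let $q\ge3$ and $\mathscr S=\{1,\dots,q\}$. The patterns $\xi^1,\dots,\xi^p\in\mathscr S^N$ have independent, uniformly distributed entries. The overlaps and the energy of a configuration $\sigma\in\mathscr S^N$ are

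$$m^\mu(\sigma)=\frac1N\sum_{i=1}^N\Big[1_{\{\sigma_i=\xi_i^\mu\}}-\frac1q\Big],\qquad H_N(\sigma)=-\frac N2\Big(\frac q{q-1}\Big)^2\sum_{\mu=1}^p m^\mu(\sigma)^2 \tag{1.1}$$

We write $\mathscr G$ for the Gibbs measure at inverse temperature $\beta$, and $\tilde\beta=\beta q/(q-1)$.

Gayrard (ref. 8) proved that, for logarithmically many patterns, this model has the equilibrium behavior of the Curie–Weiss Potts model at inverse temperature $\tilde\beta$. The local minima of the free energy functional were left for later study. The transition is of first order, and the disordered state stays locally stable up to $\tilde\beta=q$. In the Curie–Weiss model this is where its history ends.

The states in ref. 8 are described through finitely many overlaps at a time. With infinitely many patterns, however, each overlap may tend to zero while the energy stays extensive. Such a state would look disordered to these order parameters. We therefore ask: *for $\tilde\beta>q$, does the network have a metastable state in which no overlap is macroscopic, and if so, how many?* We call such states *diffuse*.

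Potts networks go back to ref. 10. Their symmetric and asymmetric mixture solutions at fixed $p$ were studied in refs. 3 and 4, and we claim no novelty for the existence of such solutions. The replica symmetric theory at extensive load is in ref. 2. For $q=2$, mixtures and their Gaussian limit appear in ref. 1. A large family of mixtures of boundedly many patterns is constructed rigorously in ref. 9, where it is noted that the method reaches at most logarithmically many. Metastability at fixed $p$ is treated in ref. 13. We know of no earlier result on minima that mix polynomially many Potts patterns.

The mechanism is as follows. When all overlaps are small, the averaged functional is almost rotation invariant and has a valley along a sphere. (Exact spheres of this kind occur for Gaussian patterns; see refs. 5 and 14.) For $q\ge3$ the variables in (1.1) are skewed, which adds a term proportional to $-\sum_\mu (m^\mu)^3$. On a sphere this term has a local minimum at each pattern, and one more in the direction $(-1,\dots,-1)$. There each overlap is held by a force of order $1/p$, against random fields whose maximum is of order $\sqrt{\ln p/N}$. The main difficulty is that these fields depend on the state. To count all minima, we must exclude states that adapt themselves to the disorder.

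Section 2 introduces the functional, and Section 3 computes its average for small overlaps. In Section 4 we count the diffuse minima for $p\to\infty$, $p=o(\sqrt N)$ (Theorem 1). If $p/(\kappa\sqrt{N/\ln N})\to\theta$, then with probability tending to one there is exactly one for $\theta<1$, and none for $\theta>1$. The regime of ref. 8 corresponds to $\theta=0$.

In Section 5 we show that the free energy barrier around this minimum is asymptotic to an explicit multiple of $(1-\theta)^{3/2}Np^{-3/2}$ (Theorem 2). Single-spin dynamics started in the well keeps all $p$ overlaps negative for a time at least exponential in this barrier (Theorem 3). Uniqueness depends on the order of limits: at fixed $p$ and very low temperature there are at least $p!/(q-1)!$ minima with all overlaps negative (Theorem 4).

We do not treat $\theta=1$, nor $p$ of order $\sqrt N$ or larger, and we prove no upper bound on the lifetime.

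## 2. AN EFFECTIVE HAMILTONIAN FOR THE OVERLAPS

We use the Gaussian transformation that is standard for Hopfield models (see ref. 6). Let $\mathbf 1$ denote a vector of ones, $e_\gamma$ the coordinate vectors, and $|\cdot|$ the Euclidean norm or the cardinality. For $w\in\mathbb R^p$ and $x\in\mathbb R^q$ put

$$b=\frac{q\tilde\beta}{q-1},\qquad v_i^\mu=e_{\xi_i^\mu}-\frac{\mathbf 1}q,\qquad X_i(w)=\sum_\mu w_\mu v_i^\mu,\qquad L(x)=\ln\frac1q\sum_\gamma e^{x_\gamma}$$

Then $\pi(x)=\nabla L(x)$ is a probability vector on $\mathscr S$. The free energy functional is

$$\Phi_N(w)=\frac{|w|^2}{2b}-F_N(w),\qquad F_N(w)=\frac1N\sum_iL(X_i(w)) \tag{2.1}$$

**Lemma 2.1.** Let $\sigma$ have law $\mathscr G$, and let $w=b\,m(\sigma)+\sqrt{b/N}\,g$, where $g$ is an independent standard Gaussian vector. Then $w$ has density proportional to $e^{-N\Phi_N}$. Given $w$, the spins are independent with laws $\pi(X_i(w))$, and $m(\sigma)$ has mean $\nabla F_N(w)$.

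*Proof.* Since $-\beta H_N=bN|m|^2/2$, the joint density is proportional to $\exp\{-N|w|^2/2b+\sum_iX_i(w)_{\sigma_i}\}$. ∎

A critical point $w$ thus describes a state with mean overlaps $w/b$. The origin is always critical. Its averaged Hessian is $b^{-1}(1-\tilde\beta/q)$ times the identity, so it loses stability at $\tilde\beta=q$. From now on $\tilde\beta>q$.

**Definition.** A *diffuse minimum* is a local minimum $w$ of $\Phi_N$ on $\mathbb R^p$ with $\|w\|_\infty\le\varepsilon_0$.

Here $\varepsilon_0>0$ is any fixed number small enough for (3.8) below. Constants $c,C>0$ may depend on $q,\beta,\varepsilon_0$, and all estimates are for large $N$.

## 3. MEAN-FIELD THEORY FOR SMALL OVERLAPS

Let $X(w)$ and $v$ be independent copies of $X_1(w)$ and $v_1^1$. Let $G$ be a centered Gaussian vector with the covariance of $v$. Define

$$\mathcal D_kf(x)=\mathbb E\,\frac{d^k}{dt^k}f(x+tv)\Big|_{t=0}$$

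Direct differentiation gives, for $k=2,3$,

$$\mathcal D_kL=\frac1q\sum_{\gamma_1,\dots,\gamma_k\text{ distinct}}\pi_{\gamma_1}\cdots\pi_{\gamma_k} \tag{3.1}$$

In particular $\mathcal D_2L=(1-|\pi|^2)/q$. Also $\mathcal D_3L>0$ because $q\ge3$; it would vanish identically for two colors. Set

$$a_k(t)=\mathbb E\,\mathcal D_kL(\sqrt t\,G),\qquad A(w)=\mathbb E\,\mathcal D_2L(X(w))$$

**Lemma 3.1.** The function $a_2$ has a continuous, strictly negative derivative on $[0,\infty)$, and decreases from $(q-1)/q^2$ to $0$.

*Proof.* Gaussian integration by parts shows that $a_2$ is smooth on $[0,\infty)$. The function $\phi(u)=L(uG)$ is almost surely strictly convex, and $q|\pi(uG)|^2=e^{\phi(2u)-2\phi(u)}$. This has positive derivative for $u>0$ and tends to $q$. Near zero it equals $1+u^2|G|^2/q+O(u^3|G|^3)$, so $a_2'(0)<0$ as well. ∎

Since $1/b<(q-1)/q^2$, we may define positive constants $r,B,s,\kappa$ by

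$$a_2(r^2)=\frac1b,\qquad B=a_3(r^2),\qquad s^2=\frac{q-1}{q^2}-\frac1b,\qquad \kappa=\frac{Br^2}{8s} \tag{3.2}$$

We will work in the ball $|w|\le R$, where $R=b+3r$.

**Lemma 3.2.** If $f$ has bounded derivatives of orders one to five, then $e(w)=\mathbb Ef(X(w))-\mathbb Ef(|w|G)$ satisfies $|e(w)|+|\nabla e(w)|\le C\|w\|_4^2$ for $|w|\le R$. The constant depends on $f$ only through these bounds.

*Proof.* Replace the $p$ summands of $X(w)$ by Gaussian vectors one at a time. This gives $|e|\le C\sum|w_\mu|^3\le CR\|w\|_4^2$. Taylor's formula and Gaussian integration by parts give, respectively,

$$\partial_\mu\mathbb Ef(X(w))=w_\mu\mathbb E\mathcal D_2f(X(w))+O(w_\mu^2),\qquad \partial_\mu\mathbb Ef(|w|G)=w_\mu\mathbb E\mathcal D_2f(|w|G)$$

Now apply the first bound to $\mathcal D_2f$. ∎

We make the change of variables

$$w=-\ell y,\qquad \ell=\frac r{\sqrt p},\qquad \Psi(y)=\frac{2\Phi_N(w)}{B\ell^3}$$

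and pass freely between $w$ and $y$. Put

$$z(y)=\nabla(\Psi-\mathbb E\Psi)(y),\qquad \lambda(y)=\frac{2}{B\ell}\Big(A(w)-\frac1b\Big)$$

**Lemma 3.3.** On $|w|\le R$ there are deterministic functions $\alpha_\mu,\tilde\alpha_\mu$, both equal to $a_3(|w|^2)/B+O(\|w\|_4^2+|w_\mu|)$, such that

$$\partial_\mu\Psi=\alpha_\mu y_\mu^2-\lambda y_\mu+z_\mu \tag{3.3}$$

$$\partial_\mu^2\Psi=2\tilde\alpha_\mu y_\mu-\lambda+\partial_\mu z_\mu \tag{3.4}$$

Suppose also that $\|y\|_4^4,\|y'\|_4^4\le Kp$, and write $\Delta=y-y'$ and $S=|y|^2-|y'|^2$. Then, with constants depending on $K$,

$$\sqrt p\,[\lambda(y)-\lambda(y')]=-\chi S+O(|\Delta|)\quad\text{for some }\chi\in[c,C] \tag{3.5}$$

$$|\alpha_\mu(y)-\alpha_\mu(y')|\le C\Big(\frac{|\Delta_\mu|}{\sqrt p}+\frac{|S|+|\Delta|}p\Big) \tag{3.6}$$

If moreover $|\lambda(y)|\le K$, then

$$|y|^2=p+O(\sqrt p),\qquad \alpha_\mu,\tilde\alpha_\mu=1+O\Big(\frac{1+|y_\mu|}{\sqrt p}\Big) \tag{3.7}$$

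*Proof.* Let $X'$ be $X(w)$ with its $\mu$th summand removed. Set $h(t)=\mathbb EL(X'+tv)$ and $k(t)=\mathbb E\mathcal D_2L(X'+tv)$. Then $h'(0)=k'(0)=0$, $h''(0)=k(0)$ and $k(w_\mu)=A(w)$. Taylor's formula gives

$$h'(t)=tk(t)+\frac{t^2}2\Big\{2\int_0^1(1-u)[h'''(ut)-tk''(ut)]\,du\Big\}$$

$$h''(t)=k(t)+t\Big\{\int_0^1[h'''(ut)-k'(ut)]\,du\Big\}$$

Define $B\alpha_\mu$ and $B\tilde\alpha_\mu$ as the two braces at $t=w_\mu$. This yields (3.3) and (3.4).

Each brace has the form $\mathbb Ef_t(X')$, where $f_0=\mathcal D_3L$ and $f_t(x)$ has bounded derivatives in $(t,x)$ for $|t|\le R$. The map $u\mapsto\mathbb Ef_t(\sqrt u\,G)$ is Lipschitz. Lemma 3.2 therefore gives the stated approximation of $\alpha_\mu,\tilde\alpha_\mu$. It also gives (3.6), since $\|w\|_4^2\le C/\sqrt p$ along the segment between the two points.

On the same segment, $A(w)-a_2(|w|^2)$ has gradient $O(p^{-1/2})$. With Lemma 3.1 this proves (3.5). Finally $\lambda(\mathbf 1)=O(1)$, so (3.5) with $y'=\mathbf 1$ gives the first part of (3.7), and the second part follows. ∎

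Since $\|w\|_4^2\le R\|w\|_\infty$, we can take $\varepsilon_0$ so small that on $\{|w|\le R,\ \|w\|_\infty\le\varepsilon_0\}$,

$$\alpha_\mu,\ \tilde\alpha_\mu,\ 2\tilde\alpha_\mu-\alpha_\mu\in[c,C],\qquad \lambda\ge c\sqrt p\ \text{ if }\ |w|\le0.9\,r \tag{3.8}$$

## 4. THE NUMBER OF DIFFUSE MINIMA

We now assume

$$p\to\infty,\qquad \frac{p^2}N\to0,\qquad \frac p\kappa\sqrt{\frac{\ln N}N}\to\theta\in[0,\infty] \tag{4.1}$$

and introduce three small parameters:

$$\tau=\frac p{\sqrt N}+\frac1{\ln p},\qquad \delta=\tau|\ln\tau|^{1/4},\qquad \omega=\tau^2|\ln\tau|^{3/4}$$

Thus $\tau=o(\delta)$ and $\delta^2=o(\omega)$. Any negative power of $p$ is negligible compared with any power of $\tau$. The next lemma is proved in the Appendix.

**Lemma 4.1.** There is an event $\mathscr E$, of probability at least $1-e^{-\sqrt p}$, on which the following hold.

(a) For $|w|\le R$ we have $|z|\le C\tau\sqrt p$, $\|\nabla z\|\le C\tau$, and $N^{-1}\sum_i\mathcal D_2L(X_i(w))=A(w)+O(p^{-1/2})$.

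(b) $N^{-1}\sum_i|X_i(u)|^2\le|u|^2$ for all $u\in\mathbb R^p$.

(c) If $|y-\mathbf 1|\le\delta\sqrt p$, every principal submatrix of $\nabla z(y)$ of size at most $\delta^2p$ has operator norm at most $C\omega$.

(d) $|\sum_\mu z_\mu(\mathbf 1)|\le\tau^2p$.

We compare diffuse minima with constrained minimizers, which always exist. Following the idea of the cavity method (ref. 12), we also remove one or two patterns. For $I\subset\{1,\dots,p\}$ with $|I|\le2$, let $\hat y^I$ minimize $\Psi$ on

$$\{y:\ y_\mu=0\text{ for }\mu\in I,\quad \tfrac12+\delta\le y_\mu\le\varepsilon_0/\ell\text{ for }\mu\notin I\}$$

We choose $\hat y^I$ as a function of the patterns outside $I$, and write $\hat y=\hat y^\emptyset$. Call $y$ *regular* if it is one of the $\hat y^I$ or a diffuse minimum. In the second case we put $I=\emptyset$.

**Lemma 4.2.** On $\mathscr E$, every regular $y$ has nonnegative coordinates and satisfies $|w|\le R$ and

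$$y_\mu^2\le C(1+|z_\mu(y)|),\qquad |y-\mathbf 1|\le C\tau\sqrt p,\qquad \lambda(y)=1+O(\tau^2) \tag{4.2}$$

Moreover $\partial_\mu\Psi(y)=0$ whenever $y_\mu>\frac12+\delta$. At a diffuse minimum, $y_\mu\ge\frac12-\delta$ for all $\mu$.

Note that the first bound in (4.2) implies $\|y\|_4^4\le Cp$ and $y_\mu^2\le C\tau\sqrt p$.

*Proof.* By (b), $|\nabla F_N|\le1$. A critical point therefore has $|w|\le b$. For $\hat y^I$ and $\mu\notin I$, the coordinate $w_\mu$ is the projection of $b\,\partial_\mu F_N(w)$ onto its constraint interval, so $|w|\le b+r$. Thus (a) and (3.8) apply. At a diffuse minimum, (3.4) gives

$$2\tilde\alpha_\mu y_\mu\ge\lambda-C\tau\quad\text{for all }\mu \tag{4.3}$$

*Step 1: rough bounds.* Choose $\mu\notin I$ with $|y_\mu|\le C$ and $|z_\mu|\le1$. We obtain $\lambda\le C$, from (4.3) for a diffuse minimum and from $\partial_\mu\Psi\ge0$ for $\hat y^I$.

At $\hat y^I$, every coordinate above $\frac12+\delta$ has $\partial_\mu\Psi\le0$. This gives the first bound in (4.2), so the upper constraint is never active.

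In both cases (3.8) now gives $|y|^2\ge0.81p$. The coordinates with $|y_\mu|\ge3/4$ thus contribute at least $p/5$ to $|y|^2$. By (a), one of them has $|z_\mu|\le C\tau|y_\mu|$, and for this coordinate (3.3) gives $\lambda=\alpha_\mu y_\mu+O(\tau)$. At a diffuse minimum, (4.3) then yields $(2\tilde\alpha_\mu-\alpha_\mu)y_\mu\ge-C\tau$, which forces $y_\mu\ge3/4$. Hence $\lambda\ge c$ in both cases.

By (4.3), all coordinates of a diffuse minimum are at least $c$. The first bound in (4.2) follows for it from (3.3). So (3.7) applies to every regular point, and $\alpha_\mu,\tilde\alpha_\mu=1+O(p^{-1/4})$.

*Step 2: distance from $\mathbf 1$.* Put $\lambda_*=\lambda$ for a diffuse minimum, and $\lambda_*=\max(\lambda,\frac12+\delta)$ for $\hat y^I$. For $\mu\notin I$, the right side of (3.3) vanishes off the lower constraint and is nonnegative on it. Dividing by $y_\mu\ge c$, we get

$$|y_\mu-\lambda_*|\le C(|z_\mu|+p^{-1/4}y_\mu)$$

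Thus $|y-\lambda_*\mathbf 1|\le C\tau\sqrt p$. Since $|y|=\sqrt p+O(1)$, we have $\lambda=\lambda_*=1+O(\tau)$, and the second bound follows.

*Step 3: the value of $\lambda$.* On the lower constraint, $\alpha_\mu y_\mu^2-\lambda y_\mu=-\frac14+o(1)$. Hence $z_\mu\ge\frac15$ and $0\le\partial_\mu\Psi\le5z_\mu^2$ there. On $I$ we have $\partial_\mu\Psi=z_\mu$. Therefore $\sum_\mu\partial_\mu\Psi=O(\tau^2p)$.

Next, $\sum_\mu z_\mu(y)=O(\tau^2p)$ by (a), (d) and Step 2. Both $\sum\alpha_\mu y_\mu^2$ and

$$\sum y_\mu=\tfrac12(|y|^2+p-|y-\mathbf 1|^2)$$

equal $p+O(\tau^2p)$. Summing (3.3) over $\mu$ gives $\lambda=1+O(\tau^2)$. The last assertion of the lemma follows from (4.3). ∎

We write (3.3) as

$$\partial_\mu\Psi=y_\mu^2-y_\mu+u_\mu,\qquad u_\mu=g_\mu-(\lambda-1)y_\mu,\qquad g_\mu=z_\mu+(\alpha_\mu-1)y_\mu^2 \tag{4.4}$$

The next lemma limits how much the fields can respond to a change of state. Its second bound, for small sets of patterns, is much stronger than the first.

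**Lemma 4.3.** On $\mathscr E$, for regular $y,y'$ and any index set $M$ with $|M|\le\delta^2p/2$,

$$|u(y)-u(y')|\le C\tau|y-y'|,\qquad |(z(y)-z(y'))_M|\le C\omega|y-y'| \tag{4.5}$$

*Proof.* Primes denote values at $y'$, and $\Delta,S$ are as in Lemma 3.3. We have

$$g_\mu-g'_\mu=z_\mu-z_\mu'+(\alpha'_\mu-1)(y_\mu+y_\mu')\Delta_\mu+(\alpha_\mu-\alpha'_\mu)y_\mu^2$$

By (a), (3.5)–(3.7) and Lemma 4.2,

$$|g-g'|\le C\tau|\Delta|+C|S|/\sqrt p,\qquad |S|\le C\sqrt p\,|\lambda-\lambda'|+C|\Delta| \tag{4.6}$$

Let $J=\{\mu:y_\mu,y'_\mu\ge3/4\}$, so that $|J^c|\le C\tau^2p$. Both gradients vanish on $J$, hence

$$(y_\mu+y'_\mu-\lambda')\Delta_\mu=(\lambda-\lambda')y_\mu-(g_\mu-g'_\mu),\qquad\mu\in J$$

Sum this over $J$. The vectors $(y+y'-\lambda'\mathbf 1)1_J$ and $(y+y')/2$ are both within $C\tau\sqrt p$ of $\mathbf 1$. The left side therefore sums to $S/2+O(\tau\sqrt p\,|\Delta|)$. Since $\sum_Jy_\mu\ge p/2$, (4.6) gives

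$$p\,|\lambda-\lambda'|\le C\tau\sqrt p\,|\Delta|+C\sqrt p\,|\lambda-\lambda'|$$

So $\sqrt p\,|\lambda-\lambda'|\le C\tau|\Delta|$, and the first bound follows.

On $J$ we also have $(y_\mu+y_\mu'-1)\Delta_\mu=u'_\mu-u_\mu$, so $|\Delta_J|\le C\tau|\Delta|$. Write $z-z'=\bar H\Delta_{J^c}+\bar H\Delta_J$, where $\bar H$ is the average of $\nabla z$ along the segment. Apply (c), with the index set $M\cup J^c$, to the first term and (a) to the second. This gives $|(z-z')_M|\le C(\omega+\tau^2)|\Delta|$. ∎

Define

$$T(u)=\tfrac12+\sqrt{\max(\tfrac14-u,\ \delta^2)}$$

The optimality conditions say that $\hat y^I_\mu=T(u_\mu(\hat y^I))$ for $\mu\notin I$. The function $T$ has Lipschitz constant $1/(2\delta)$, and $\tau=o(\delta)$. Applying $T$ coordinatewise, we get for regular points

$$|T(u(y))-T(u(y'))|\le\tfrac12|y-y'| \tag{4.7}$$

In particular, for $|I|\le1$ and $\mu\notin I$,

$$|\hat y^I-\hat y^{I\cup\{\mu\}}|\le2\hat y^I_\mu \tag{4.8}$$

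We define the cavity fields and their counting function by

$$\eta_\mu=z_\mu(\hat y^{\{\mu\}}),\qquad \mathcal N(t)=|\{\mu:\eta_\mu\ge t\}|$$

By (4.5) and (4.8), on $\mathscr E$,

$$|z_\mu(\hat y)-\eta_\mu|\le C\omega\,\hat y_\mu \tag{4.9}$$

**Proposition 4.4.** There is a constant $C_1$ such that, on $\mathscr E$, the existence of a diffuse minimum $y$ implies

$$\mathcal N(\tfrac14+C_1\omega)\le C\delta^2\,\mathcal N(\tfrac14-C_1\omega) \tag{4.10}$$

If in addition $\mathcal N(\frac14-C_1\omega)=0$, then $y=\hat y$.

*Proof.* Let $M=\{\mu:y_\mu<\frac12+\delta\}$. Off $M$ we have $y_\mu=T(u_\mu(y))$. On $M$ we have $|y_\mu-\frac12|\le\delta$, so $|y_\mu-T(u_\mu(y))|\le2\delta$. By (4.7),

$$|y-\hat y|\le4\delta\sqrt{|M|} \tag{4.11}$$

Since $z_\mu(y)=\lambda y_\mu-\alpha_\mu y_\mu^2$, we have $z_\mu(y)\le\frac14+C\delta^2$ for all $\mu$, and $z_\mu(y)\ge\frac14-C\delta^2$ on $M$. Put

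$$U=\{\mu:z_\mu(\hat y)\ge\tfrac14+\omega\},\qquad V=\{\mu:z_\mu(\hat y)\ge\tfrac14-\omega\}$$

On the disjoint sets $U$ and $M\setminus V$ we then have $|z_\mu(y)-z_\mu(\hat y)|\ge\omega/2$. Also $|U\cup M|\le C\tau^2p$ by (a) and (4.2). Thus (4.5) and (4.11) give

$$|U|+|M\setminus V|\le C\delta^2|M|$$

It follows that $|M|\le2|V|$ and $|U|\le C\delta^2|V|$.

If $\hat y_\mu>2$, then (3.3) gives $z_\mu(\hat y)\le-\hat y_\mu/2$, and $\eta_\mu$ is negative too by (4.9). For all other $\mu$, the two fields differ by at most $C\omega$. So for a suitable $C_1$ we have $|U|\ge\mathcal N(\frac14+C_1\omega)$ and $|V|\le\mathcal N(\frac14-C_1\omega)$. This proves (4.10). If $V$ is empty, then so is $M$, and $y=\hat y$ by (4.11). ∎

A diffuse minimum thus requires the cavity fields either to stay below the level $\frac14$ or to thin out abruptly there. To decide when this happens, put $\varsigma=p/(4\kappa\sqrt N)$. Let $\psi(t)$ be the probability that a centered Gaussian variable of variance $\varsigma^2$ exceeds $t$. By (4.1), $\varsigma\to0$ and $\varsigma\sqrt{2\ln p}\to\theta/4$.

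**Lemma 4.5.** The following limits hold in probability.

(i) If $t_N\to t\in(0,\theta/4)$, then $\mathcal N(t_N)/(p\,\psi(t_N))\to1$.

(ii) If $\theta<\infty$, then $\max_\mu\eta_\mu\to\theta/4$ and $\min_\mu\eta_\mu\to-\theta/4$.

*Proof.* If $y_\mu=0$, then

$$z_\mu(y)=\frac2{B\ell^2N}\sum_i\Big[\pi_{\xi_i^\mu}(X_i(w))-\frac1q\Big] \tag{4.12}$$

Given the other patterns, the summands are independent, centered and bounded by one. For $\theta=0$, Hoeffding's inequality and a union bound give (ii).

Let $\mathscr E_I\supset\mathscr E$ be the event that the patterns outside $I$ can be completed to a sample in $\mathscr E$. It depends only on those patterns, and every consequence of $\mathscr E$ involving only them holds on it. Suppose $y,y'$ do not depend on $\xi^\mu$ and $y_\mu=y'_\mu=0$. Since $\pi$ is Lipschitz, Hoeffding's lemma and (b) give, on $\mathscr E_{\{\mu\}}$ and for any $\theta$,

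$$\mathbb E_{\xi^\mu}\exp\{x[z_\mu(y)-z_\mu(y')]\}\le\exp\{Cx^2|y-y'|^2p/N\},\qquad x\in\mathbb R \tag{4.13}$$

Now let $\theta>0$ and $t_N\to t\in(0,\infty)$. Then $t_N/\varsigma=O(\sqrt{\ln p})$, and $\psi(t_N)$ is at least a negative power of $p$. Condition on the patterns outside $I$, on the event $\mathscr E_I$. The variables $z_\mu(\hat y^I)$, $\mu\in I$, are then independent. The $i$th summand in (4.12) has variance $(q-1)/q^2-\mathcal D_2L(X_i(w))$. By (a) and (4.2), these variances have average $s^2+O(p^{-1/2})$. So $z_\mu(\hat y^I)$ has variance $\varsigma^2(1+O(p^{-1/2}))$.

We use the Cramér–Feller theorem (ref. 7). A sum of independent centered variables bounded by one, with total variance $v_N\to\infty$, exceeds $x\sqrt{v_N}$ with probability asymptotic to the standard Gaussian tail at $x$, uniformly for $0\le x=o(v_N^{1/6})$. Hence $z_\mu(\hat y^I)\ge t_N$ has conditional probability $(1+o(1))\psi(t_N)$. In particular $\mathbb E\mathcal N(t_N)\sim p\,\psi(t_N)$.

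For $\nu\ne\mu$, (4.8) gives $|\hat y^{\{\mu\}}-\hat y^{\{\mu,\nu\}}|^2\le C\sqrt p$ on $\mathscr E_{\{\mu\}}$. By (4.13),

$$\mathbb P\big(|\eta_\mu-z_\mu(\hat y^{\{\mu,\nu\}})|>p^{-1/5}\big)\le Ce^{-cp^{1/10}}$$

Since $\psi(t_N-p^{-1/5})\sim\psi(t_N)$, conditional independence gives

$$\mathbb P(\eta_\mu\ge t_N,\ \eta_\nu\ge t_N)\le(1+o(1))\psi(t_N)^2$$

If $t<\theta/4$, then $p\,\psi(t_N)\to\infty$, and Chebyshev's inequality proves (i). If $t>\theta/4$, then $p\,\psi(t_N)\to0$. The same arguments apply to $-\eta_\mu$, which proves (ii). ∎

We can now answer our question.

**Theorem 1.** Let $q\ge3$ and $\tilde\beta>q$, and assume (4.1), with $\kappa$ given by (3.2).

(i) If $\theta<1$, then with probability tending to one there is exactly one diffuse minimum $\hat w$. All its coordinates are negative, and in probability

$$\sqrt p\,\max_\mu\hat w_\mu\to-\frac r2\big(1+\sqrt{1-\theta}\big),\qquad \sqrt p\,\min_\mu\hat w_\mu\to-\frac r2\big(1+\sqrt{1+\theta}\big),\qquad|\hat w|\to r$$

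(ii) If $1<\theta\le\infty$, then with probability tending to one there is no diffuse minimum.

*Proof.* (i) By Lemma 4.5(ii), (4.2) and (4.9), the $\hat y_\mu$ are uniformly bounded with probability tending to one. So $u_\mu(\hat y)=\eta_\mu+o(1)$, and uniformly in $\mu$,

$$\hat y_\mu=\tfrac12+\sqrt{\tfrac14-\eta_\mu}+o(1) \tag{4.14}$$

No constraint is active, so $\hat w=-\ell\hat y$ is a diffuse minimum. It is the only one by Proposition 4.4. The limits follow from (4.14), Lemma 4.5(ii) and (3.7).

(ii) Here $\tau\le C\varsigma$. By Lemma 4.5(i), with probability tending to one both counts in (4.10) are positive and

$$\frac{\mathcal N(\frac14+C_1\omega)}{\mathcal N(\frac14-C_1\omega)}\ge c\,e^{-C\omega/\varsigma^2}\ge c\,e^{-C|\ln\tau|^{3/4}}$$

The right side is much larger than $\delta^2=\tau^2|\ln\tau|^{1/2}$, so (4.10) fails. ∎

*Remark.* Although every overlap tends to zero, this state is not paramagnetic. By (a) and (4.2), its Edwards–Anderson parameter satisfies

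$$\frac1N\sum_i\frac{q|\pi(X_i(\hat w))|^2-1}{q-1}\to1-\frac q{\tilde\beta}>0$$

## 5. STRUCTURE OF THE METASTABLE STATE

The *depth* of $\hat w$ is the infimum of $\max\Phi_N-\Phi_N(\hat w)$ over continuous paths from $\hat w$ to a point where $\Phi_N$ is strictly lower. In Theorems 2 and 3 we keep the assumptions of Theorem 1(i) and put

$$\Gamma=\frac{Br^3}{12}(1-\theta)^{3/2}$$

**Theorem 2.** The depth of $\hat w$, multiplied by $p^{3/2}$, converges to $\Gamma$ in probability.

At the upper end of our range, the barrier $\Gamma Np^{-3/2}$ is much smaller than the dimension $p$. One might then fear that thermal fluctuations wash out the well. The next theorem shows that they do not.

**Theorem 3.** For every $\varepsilon>0$ there are constants $0<c_0<C_0$ such that, with probability tending to one, the set

$$\mathscr A=\{\sigma:\ -C_0\le\sqrt p\,m^\mu(\sigma)\le-c_0\text{ for all }\mu\}$$

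is nonempty and has the following property. Take any Markov chain that preserves $\mathscr G$ and changes at most one spin per step. Started from $\mathscr G(\,\cdot\mid\mathscr A)$, it stays in $\mathscr A$ for $\exp\{(1-\varepsilon)\Gamma Np^{-3/2}\}$ steps with probability $1-o(1)$.

**Theorem 4.** Let $p\ge q\ge3$ be fixed and $\beta$ sufficiently large. Almost surely, for all large $N$, the functional $\Phi_N$ has at least $p!/(q-1)!$ local minima with all coordinates negative.

For the first two proofs, put $\rho=\sqrt{1-\theta}$ and fix $0<\iota<\rho/10$. Constants may now depend on $\theta$ and $\iota$. We work on an event of probability tending to one on which $\mathscr E$ and (4.14) hold and $\frac{1+\rho}2-o(1)\le\hat y_\mu\le\frac54$. Define

$$Q_j=\Big[\frac{1-\rho}2+j\iota,\ 3-j\iota\Big]^p\quad(j=1,2,3),\qquad h_\iota=\frac\rho6(\rho-4\iota)^2$$

$$\Delta=y-\hat y,\qquad S=|y|^2-|\hat y|^2,\qquad D(y)=|\Delta|^2+S^2/\sqrt p$$

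**Lemma 5.1.** For $y\in Q_1$,

$$\frac\rho6|\Delta|^2+\frac{cS^2}{\sqrt p}\le\Psi(y)-\Psi(\hat y)\le CD(y),\qquad|\nabla\Psi(y)|\le C(|\Delta|+|S|)$$

*Proof.* The computation leading to (4.6) applies on $Q_1$ and gives, in Euclidean norm,

$$u(y)-u(\hat y)=-[\lambda(y)-\lambda(\hat y)]\,y+O(\tau|\Delta|+|S|/\sqrt p)$$

With (3.5) and $\nabla\Psi(\hat y)=0$, this proves the gradient bound.

Next integrate (4.4) along the path $y_\mu(t)=[(1-t)\hat y_\mu^2+ty_\mu^2]^{1/2}$. On this path,

$$|y(t)|^2-|\hat y|^2=tS,\qquad y(t)\cdot\dot y(t)=S/2,\qquad|y(t)-\hat y|+|\dot y(t)|\le C|\Delta|$$

Using (3.5) again, we obtain for some $\chi\in[c,C]$

$$\Psi(y)-\Psi(\hat y)=\sum_\mu\Big(\hat y_\mu-\frac12+\frac{\Delta_\mu}3\Big)\Delta_\mu^2+\frac{\chi S^2}{\sqrt p}+O(\tau D(y)) \tag{5.1}$$

On $Q_1$, each coefficient in parentheses is at least $\rho/6+\iota/4$. ∎

We also need the behavior of $\Psi$ along coordinate lines. Let $y\in[-3,3]^p$ satisfy $|\lambda(y)-1|\le\tau^{1/3}$, and replace $y_\mu$ by any $t\in[-3,3]$. By (3.3), (3.5), (3.7) and (a), at the new point

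$$\partial_\mu\Psi=t^2-t+z_\mu(y)+o(1) \tag{5.2}$$

uniformly in $y$, $\mu$ and $t$.

*Proof of Theorem 2.* By Lemma 5.1, a path to a lower value must leave $Q_1$. It then meets $Q_1\setminus Q_3$, where $|\Delta|\ge\rho-4\iota$ and so $\Psi-\Psi(\hat y)\ge h_\iota$.

Conversely, choose $\mu$ with $\hat y_\mu=\frac{1+\rho}2+o(1)$. By (5.2),

$$\Psi(\hat y-xe_\mu)-\Psi(\hat y)=\frac{\rho x^2}2-\frac{x^3}3+o(1),\qquad 0\le x\le2\rho$$

This has maximum $\rho^3/6+o(1)$ and is negative at $x=2\rho$. Let $\iota\downarrow0$ and multiply by $B\ell^3/2$. ∎

*Proof of Theorem 3.* Put $\Lambda=NB\ell^3/2$, so that $\tau^2\Lambda\ge c\sqrt p$. In the coupling of Lemma 2.1, $y$ has law $\nu\propto e^{-\Lambda\Psi}dy$. Let $W=\{y\in Q_1:D(y)\le\tau\sqrt p\}$.

*Step 1: collective fluctuations.* By Lemma 5.1,

$$\int_{Q_1\setminus W}e^{-\Lambda[\Psi-\Psi(\hat y)]}dy\le e^{-c\Lambda\tau\sqrt p}\,(C/\Lambda)^{p/2}$$

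On the cube $\|\Delta\|_\infty\le\Lambda^{-1/2}$, the mean of $D$ is at most $Cp/\Lambda$. Here we use $S=2\hat y\cdot\Delta+|\Delta|^2$ and $p/\Lambda=o(\sqrt p)$. By Jensen's inequality, the same integral over $Q_1$ is at least $\Lambda^{-p/2}e^{-Cp}$. Since $p\le C\tau^2\Lambda\sqrt p$, we get

$$\nu(Q_1\setminus W)\le e^{-\Lambda}\nu(Q_1) \tag{5.3}$$

*Step 2: a single overlap.* Let $W_\mu$ be the set of $y'$ with $y'_\mu=0$, with all other coordinates in the interval defining $Q_1$, and with

$$|y'-\hat y^{\{\mu\}}|^2\le4\tau\sqrt p,\qquad|\lambda(y')-1|\le\tau^{1/3}$$

By (4.8) and (3.5), it contains the projection of $W$ onto $\{y_\mu=0\}$. Let $\nu_\mu$ be the probability measure on $W_\mu$ with density $Z_\mu^{-1}e^{-\Lambda\Psi}$, or zero if $W_\mu$ is a null set. It does not depend on $\xi^\mu$.

By (4.13), on $\mathscr E_{\{\mu\}}$ the integral

$$\int e^{3\Lambda|z_\mu(y')-\eta_\mu|}\,\nu_\mu(dy')$$

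has conditional expectation at most $2e^{C\tau\Lambda}$. With probability tending to one it is therefore at most $p^2e^{C\tau\Lambda}=e^{o(\Lambda)}$ for every $\mu$. Integrate (5.2), and use Jensen's inequality for the lower bound. Uniformly in $\mu$ and $t\in[0,3]$, this gives

$$\int_{W_\mu}e^{-\Lambda\Psi(y'+te_\mu)}dy'=Z_\mu\,e^{-\Lambda[U_\mu(t)+o(1)]},\qquad U_\mu(t)=\frac{t^3}3-\frac{t^2}2+\eta_\mu t \tag{5.4}$$

By (4.14), $U_\mu'(\hat y_\mu)=o(1)$. As in (5.1), $U_\mu(t)-U_\mu(\hat y_\mu)\ge h_\iota-o(1)$ whenever $t$ lies in the interval defining $Q_1$ but not in the one defining $Q_3$. Integrating (5.4) over these $t$ bounds from above the mass of the part of $W$ where $y_\mu$ takes such a value. Integrating it near $\hat y_\mu$ bounds the mass of $Q_1$ from below. Summing over $\mu$ and using (5.3), we find

$$\nu\big(Q_1\setminus(Q_3\cap W)\big)\le e^{-\Lambda[h_\iota-o(1)]}\,\nu(Q_1) \tag{5.5}$$

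*Step 3: return to the spins.* Put $Y(\sigma)=-b\,m(\sigma)/\ell$ and $\mathscr A=\{Y\in Q_2\}$, which has the required form. Let $\partial\mathscr A$ be the set of points of $\mathscr A$ from which one spin change leads out of $\mathscr A$.

One spin change moves each $Y_\mu$ by $o(1)$. Given $\sigma$, the mean of $|y-Y|^2$ is $O(p^2/N)=o(1)$. Hence

$$\mathscr G(\partial\mathscr A)\le2\nu(Q_1\setminus Q_3)$$

Given $y\in W$, Lemma 2.1 shows that $Y$ has total variance $O(p^2/N)$ and mean $y-\frac12bB\ell\,\nabla\Psi(y)$. By Lemma 5.1, this mean is within $o(1)$ of $y$. Hence

$$\mathscr G(\mathscr A)\ge\tfrac12\nu(Q_3\cap W)>0$$

We finish with the usual bottleneck bound (see ref. 11). By stationarity, the chain leaves $\mathscr A$ within $n$ steps with probability at most $n\,\mathscr G(\partial\mathscr A)/\mathscr G(\mathscr A)$. By (5.5), this is at most $n\,e^{-\Lambda[h_\iota-o(1)]}$. Since $\Lambda\rho^3/6=\Gamma Np^{-3/2}$, it suffices to take $\iota$ small. ∎

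*Proof of Theorem 4.* Consider

$$\varphi(m)=\tfrac12|m|^2-\mathbb E\max_\gamma X(m)_\gamma$$

Each rule assigning a color to every column $(\xi^1_1,\dots,\xi^p_1)$ gives a quadratic with identity Hessian, and $\varphi$ is the minimum of these finitely many quadratics. At a local minimum, all quadratics attaining the value of $\varphi$ have zero gradient. So local minima are strict. Moreover, in no column can two colors that occur in it tie for the maximum, since switching between them would change the gradient.

Let $m$ minimize $\varphi$ on $(-\infty,0]^p$. If $m_\mu=0$, the derivative of $\varphi$ in the direction $-e_\mu$ is $-1/q$ times the probability that $X(m)$ has at least two maximal coordinates. This probability is positive: when all patterns have the same color, the other $q-1\ge2$ colors tie for the maximum. Hence all $m_\mu<0$, and $m$ is a local minimum on $\mathbb R^p$.

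Order the coordinates so that $m_1\le\dots\le m_p$. Suppose $m_k=m_{k+1}$ for some $k\ge q-1$. Give patterns $k$ and $k+1$ the colors 1 and 2, give each pattern $j\le q-2$ the color $j+2$, and give all others the color 3. Then colors 1 and 2 tie for the maximum, which is impossible. So $m_{q-1}<\dots<m_p$, and permuting coordinates gives at least $p!/(q-1)!$ strict local minima.

Finally, $|L(bx)/b-\max_\gamma x_\gamma|\le(\ln q)/b$. By the law of large numbers, almost surely $|\Phi_N(bm)/b-\varphi(m)|\le(\ln q)/b+o(1)$ uniformly on compact sets. For large $b$ and $N$, a small ball around each of these strict minima therefore contains a local minimum of $\Phi_N(b\,\cdot)$. ∎

## APPENDIX. UNIFORM CONTROL OF THE DISORDER

*Proof of Lemma 4.1.* We use Bernstein's inequality and standard net arguments (ref. 15). Let $f$ be $L$ or $\mathcal D_2L$, and put

$$P(w)=\frac1N\sum_if(X_i(w))-\mathbb Ef(X(w)),\qquad H=\nabla^2P$$

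We have $P(0)=0$. Also $\nabla P(0)=0$, because $\nabla f(0)$ is parallel to $\mathbf 1$. Hoeffding's inequality gives $\|X(u)\|_{L^k}\le C\sqrt k\,|u|$.

Fix $w,w'$ and a unit vector $u$. The variable

$$Z=[\nabla^2f(X(w))-\nabla^2f(X(w'))](X(u),X(u))$$

satisfies $|Z|\le C\min(1,|X(w-w')|)\,|X(u)|^2$. By the Cauchy–Schwarz inequality, $\mathbb E|Z|^k\le C^kk!\,|w-w'|^2$ for $k\ge2$. The corresponding variable without the difference has moments at most $C^kk!$. By Bernstein's inequality, each of the bounds

$$|u\cdot[H(w)-H(w')]u|\le C\Big(|w-w'|\sqrt{\frac xN}+\frac xN\Big),\qquad|u\cdot H(w)u|\le C\Big(\sqrt{\frac xN}+\frac xN\Big) \tag{A1}$$

fails with probability at most $2e^{-x}$. Recall that the norm of a symmetric $k\times k$ matrix is at most twice the maximum modulus of its quadratic form on a fixed set of at most $9^k$ unit vectors.

Fix a ball with center $w_0$ and radius $\varrho\in[r\delta,R]$. For $j\le\lceil3\log_2N\rceil$ take a $2^{-j}\varrho$-net of it with at most $(3\cdot2^j)^p$ points, the net for $j=0$ being $\{w_0\}$. Join each net point to a nearest point of the preceding net, and apply (A1) with $x=6jp$. The error beyond the last net is negligible, because $H$ is deterministically $Cp^{3/2}$-Lipschitz. Summing over $j$, we get with probability at least $1-Ce^{-p}$

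$$\sup_{|w-w_0|\le\varrho}\|H(w)-H(w_0)\|\le C\varrho\sqrt{\frac pN}+\frac{Cp\ln^2N}N\le C\varrho\sqrt{\frac pN} \tag{A2}$$

Take $w_0=0$ and $\varrho=R$, and bound $H(0)$ by (A1). Then $\|H\|\le C\sqrt{p/N}$ on $|w|\le R$. By integration, the same bound holds for $|\nabla P|$ and $|P|$. For $f=L$ we have

$$z=\frac{2\nabla P}{B\ell^2},\qquad\nabla z=-\frac{2H}{B\ell}$$

so (a) follows. Property (b) follows from the bound on $H(0)$, since $u\cdot\nabla^2F_N(0)u=(qN)^{-1}\sum_i|X_i(u)|^2$ and $\mathbb E|X(u)|^2=(1-1/q)|u|^2$.

For (c), take $w_0=-\ell\mathbf 1$ and $\varrho=r\delta$. Apply the second bound of (A1) at $w_0$ with $x=C\delta^2p|\ln\tau|$, and take a union bound over index sets of size $\lfloor\delta^2p\rfloor$ and their nets. The corresponding submatrices of $\nabla z(\mathbf 1)$ have norm at most $C\tau\delta|\ln\tau|^{1/2}=C\omega$. By (A2), moving within the ball adds at most $C\tau\delta\le C\omega$.

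Finally, $\sum_\mu z_\mu(\mathbf 1)$ is $2/(B\ell^2N)$ times the centered sum of the independent variables $\pi(X_i(w_0))\cdot X_i(\mathbf 1)$. It is therefore sub-Gaussian with variance parameter at most $Cp^3/N\le C\tau^2p$. So (d) fails with probability at most $2e^{-c\tau^2p}$. Since $\tau\ge1/\ln p$, all the exceptional probabilities sum to less than $e^{-\sqrt p}$. ∎
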